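# Self-Optimising Bayesian Agents for Continuous Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veness, Ng, Hutter, Uther and Silver proved that Bayes-optimal policies are self-optimising over any countable class of stationary, ergodic $n$-Markov environments. They asked whether such a result holds for continuous mixtures, and argued informally that it does for their FAC-CTW mixture. We prove a self-optimising theorem for countable unions of continuous models. It yields a single mixture, with log loss at most one bit above that of FAC-CTW, which is self-optimising in every ergodic finite-state environment. This covers all Markov orders and all real transition probabilities at once. The theorem also removes the need to plan over the whole lifetime: with approximate planning, an arbitrarily slowly growing horizon and no forced exploration, the average reward converges almost surely to the optimum. For FAC-CTW itself, these conclusions hold whenever the true leaf parameters are distinct and lie in $(0,1)$. A counterexample shows that the unrestricted claim for FAC-CTW is false.

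**Keywords.** Reinforcement Learning; Bayes-Optimal Policies; Self-Optimising Policies; Context Tree Weighting; Continuous Mixtures.

## 1 Introduction

A Bayesian agent plans against a mixture of environments, and explores only when its beliefs make exploration worthwhile. This paper studies when that is enough to earn the optimal average reward.

**The Self-Optimising Theorem.** Given a mixture $\xi$ and a lifespan $b$, let $\pi_b^\xi$ be the policy that maximises, at each cycle, the $\xi$-expected reward over the rest of its life. These policies are *self-optimising* in an environment $\mu$ if their expected total reward in $\mu$ is within $o(b)$ of the best possible. Theorem 3 of Veness et al. (2011) establishes this when $\xi$ is a mixture over a countable class of stationary, ergodic $n$-Markov environments that contains $\mu$.

**Continuous Mixtures.** That theorem was meant to justify an agent built on the FAC-CTW mixture $\Upsilon$. As its authors point out, it does not apply to $\Upsilon$, which integrates over real parameters, and its planning horizon is infeasible. Its proof divides by the prior weight of $\mu$, which is zero in a continuous mixture. Replacing $\mu$ by a neighbourhood does not solve the problem. A model with fewer parameters may explain everything that the agent chooses to observe, and the posterior weight of the neighbourhood then tends to zero.

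**Results.** Theorem 1 contains the theorem of Veness et al. and extends it in two ways.

1. It applies to countable unions of continuous models of unbounded dimension. In particular, one mixture is self-optimising in *every* stationary, ergodic Markov environment of *every* order, and more generally in every ergodic finite-state environment.
2. It applies to approximate planning over short horizons. A horizon independent of the lifespan suffices for any fixed accuracy. An arbitrarily slowly growing horizon gives a single policy whose average reward is almost surely optimal.

Theorem 1 covers FAC-CTW on an explicit set of environments of prior probability one. Theorem 2 exhibits a Markov environment outside this set, with strictly positive transition probabilities, in which exact lifetime planning with FAC-CTW is not self-optimising.

**Paper Organisation.** Sections 2 and 3 define the environments and mixtures. Section 4 controls the posterior under arbitrary policies, and Section 5 turns this into a bound on planning. Section 6 proves the main theorem. Section 7 gives the counterexample. Related work and limitations are discussed in Section 8.

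## 2 The Agent Setting

**Notation.** The action space $\mathcal A$ is finite, the percept space is $\mathcal X=\{0,1\}^k$, and each percept $x$ carries a reward $r(x)\in[0,1]$. For a history $h_t=a_1x_1\dots a_tx_t$ and an environment $\nu$, we write $\nu(h_t)$ for $\nu(x_{1:t}\mid a_{1:t})$. The history is *possible* in $\nu$ if $\nu(h_t)>0$. Policies may be randomised, and $P_\nu^\pi$ is the law of the interaction. Under any policy, the likelihood ratio of $\nu$ to $\mu$ at time $t$ is $\nu(h_t)/\mu(h_t)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. We use two standard inequalities. Ville's inequality says that a non-negative supermartingale started at 1 ever reaches $z$ with probability at most $1/z$. Azuma's inequality says that a martingale started at 0, whose increments lie conditionally in intervals of lengths $c_1,\dots,c_n$, reaches $z$ within $n$ steps with probability at most $\exp(-2z^2/\sum_i c_i^2)$.

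**Value Functions.** Let $v_\nu^m(\pi,h)$ be the expected reward of $\pi$ in the $m$ cycles after $h$. Its maximum over policies is $V_\nu^m(h)$, and $V_\nu^m(ha)$ is the maximum when the first action is $a$. We omit $h$ when it is empty.

**Definition 1.** An environment $\nu$ is *recoverable* if
$$B_\nu:=\sup_{m,h,h'}|V_\nu^m(h)-V_\nu^m(h')|<\infty,$$
where $h$ and $h'$ range over possible histories.

The sequence $\sup_hV_\nu^m(h)$ is subadditive in $m$, and $\inf_hV_\nu^m(h)$ is superadditive. By Fekete's lemma, a recoverable environment has an optimal average reward $g_\nu$ such that
$$|V_\nu^m(h)-mg_\nu|\le B_\nu\quad\text{for all }m\text{ and all possible }h.\tag{1}$$

Following Veness et al., an environment is *stationary $n$-Markov* if, after the first $n$ cycles, the law of the next percept depends only on the last $n$ cycles and the current action. It is *ergodic* if some policy makes every possible run of $n$ cycles occur infinitely often with probability one.

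## 3 Bayesian Agents with Continuous Model Classes

**Context Models.** Percepts are generated one bit at a time. A *position* $(h,a,y)$ consists of a history, an action and the bits $y$ of the current percept generated so far.

**Definition 2.** A *context model* $M$ with $q\ge0$ free labels maps positions to $\{1,\dots,q\}\cup\{\bot,\top\}$. For $\theta\in(0,1)^q$, the environment $\nu_{M,\theta}$ emits a 1 with probability $\theta_i$ at label $i$, with probability 0 at $\bot$, and with probability 1 at $\top$. Let $\underline\theta$ be the least of $1/2$ and the numbers $\theta_i,1-\theta_i$. The model has *size at most $s$* if $q+2\le s$ and $B_{\nu_{M,\theta}}\le\underline\theta^{-s}$ for all $\theta$.

The set of possible histories does not depend on $\theta$. Coupling bit by bit gives
$$|v^m_{\nu_{M,\theta}}(\pi,h)-v^m_{\nu_{M,\theta'}}(\pi,h)|\le km^2\|\theta-\theta'\|_\infty.\tag{2}$$
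By (1) and (2), the optimal average reward of a model of finite size is continuous in $\theta$.

**Definition 3.** A context model is *finite-state* if there is a map $\sigma$ from histories to a finite set $S$ such that $(\sigma(h),a,x)$ determines $\sigma(hax)$, and $(\sigma(h),a,y)$ determines the label of $(h,a,y)$. It is *ergodic* if there is an $n$ such that, for all possible $h,h'$ of length at least $n$, some possible extension of $h$ has state $\sigma(h')$. The environments of such models are called *ergodic finite-state environments*.

**Lemma 1.** Every ergodic finite-state model has finite size. Every stationary, ergodic $n$-Markov environment is an ergodic finite-state environment.

*Proof.* From a possible history of length at least $n$, the state of any other such history can be reached by a possible path of fewer than $|S|$ cycles. An attempt to follow it succeeds with probability at least $\underline\theta^{k|S|}$. Repeated attempts therefore reach the state in expected time at most $|S|\underline\theta^{-k|S|}$. Optimal values depend only on the state, and each cycle of delay costs at most 1. Allowing for shorter histories gives $B_{\nu_{M,\theta}}\le|S|\underline\theta^{-k|S|}+2n$. Since $\underline\theta\le1/2$, the first claim follows.

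For the second, let the state be the last $n$ cycles, or the whole history if it is shorter. Give a triple $(\sigma(h),a,y)$ its own free label if the conditional probability of a 1 lies in $(0,1)$. Label it $\top$ if that probability is 1, and $\bot$ if it is 0 or undefined. By ergodicity, any possible run of $n$ cycles is followed by any other in some possible history. By stationarity, the same continuation is possible wherever the first run occurs. ∎

**KT Mixtures.** The Krichevsky–Trofimov (KT) prior on a parameter is the $\mathrm{Beta}(1/2,1/2)$ distribution.

**Definition 4.** Let $M_s$ be a context model of size at most $s$, for each $s$ in a set of integers. Let $w_s>0$ be weights that sum to one and satisfy $\sum_sw_ss^p<\infty$ for every $p$. The associated *KT mixture* draws $s$ with probability $w_s$, and then draws the parameters of $M_s$ independently from the KT prior. An environment is *regular* for this mixture if it equals $\nu_{M_s,\theta}$ for some $s$ and some $\theta$ with pairwise distinct coordinates in $(0,1)$.

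We write $w$ for the prior on pairs $(s,\theta)$, and refer to these pairs as environments. The mixture is $\xi(h)=\int\nu(h)\,w(d\nu)$, and the posterior is $w(\cdot\mid h)$. Any countable family of models of finite size can be used: give the models distinct, sufficiently large indices and take $w_s\propto s^{-\ln s}$.

**FAC-CTW.** A FAC-CTW model of depth $D$ is a $k$-tuple of binary suffix trees. The $i$th tree has depth at most $D+i-1$ and predicts the $i$th bit of the percept. It reads the bits of $hay$ backwards from the most recent, with the history padded on the left by zeros. Every leaf is a separate free label. These finitely many models are ergodic and finite-state, and $\Upsilon$ is a KT mixture giving positive weight to each.

**A Larger Mixture.** Let $\Xi_0$ be a KT mixture over all ergodic finite-state models, of which there are countably many. Then
$$\Xi:=\tfrac12\Upsilon+\tfrac12\Xi_0$$
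is also a KT mixture. On any history, its log loss exceeds that of $\Upsilon$ by at most one bit. Merging labels that have equal parameters leaves a model ergodic and finite-state. Hence *every* ergodic finite-state environment is regular for $\Xi$.

The following definition lets us treat countable and continuous mixtures together.

**Definition 5.** A mixture $\xi$ *covers* $\mu$ if either

- (i) $\xi$ is a mixture, with arbitrary positive weights, over a countable class of recoverable environments containing $\mu$; or
- (ii) $\xi$ is a KT mixture for which $\mu$ is regular.

## 4 Posterior Stability under Arbitrary Policies

**Comparing Two Models.** Let $\mu=\nu_{M^*,\theta}$ have distinct parameters $\theta_1,\dots,\theta_d$. Fix $\gamma>0$ such that $0,\theta_1,\dots,\theta_d,1$ are at least $2\gamma$ apart. Let $U$ be the set of environments $\nu_{M^*,\vartheta}$ with $\|\vartheta-\theta\|_\infty\le\gamma$, and let $\rho$ be their mixture under the KT prior conditioned on $U$.

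The second part of the next lemma is the main technical step. It bounds the evidence in favour of any rival model, uniformly over time and over the policy that collects the data.

**Lemma 2.** There are constants $C$ and $A$, depending only on $\theta,\gamma$ and $k$, with the following properties. First, for every history,
$$\mu(h_t)\le C(1+t)^{d/2}\rho(h_t).\tag{3}$$
Second, let $M$ be any context model with $q$ free labels. Let $\zeta$ be its mixture under independent priors, each of which is $\mathrm{Beta}(1/2,1/2)$ or $\mathrm{Beta}(1/4,1/4)$. Then for every policy $\pi$ and every $z\ge q+2$,
$$P_\mu^\pi\big(\zeta(h_t)>z^A\rho(h_t)\text{ for some }t\big)\le z^{-2}.$$

*Proof.* We need only consider histories possible in $\mu$. If $d=0$, then $\mu=\rho=1$ on these histories, so assume $d\ge1$.

Sort the observed bits into a table. Its rows are the $q+2\le z$ labels $i$ of $M$, and its columns are the free labels $j$ of $M^*$. We discard the bits that $M^*$ labels $\bot$ or $\top$, which have probability one under both $\mu$ and $\rho$. Let $p_i$ be the prior of row $i$, taken to be a point mass at 0 or 1 for $\bot$ or $\top$. Each $p_i$ has density at most $C$ on $[\gamma,1-\gamma]$.

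Suppose that cell $(i,j)$ holds $n_{ij}$ bits, of which $n_{ij}\theta_j+S_{ij}$ are ones. Let $\ell_{ij}(\vartheta)$ be the log-likelihood ratio of the parameter $\vartheta$ to $\theta_j$ on these bits. Then
$$\frac{\zeta}{\mu}\le\prod_iZ_i,\qquad Z_i:=\int e^{\sum_j\ell_{ij}(\vartheta)}\,p_i(d\vartheta).$$
Likewise $\rho/\mu=\prod_jY_j$, where
$$Y_j\ge\frac12\int_{|\vartheta-\theta_j|\le\gamma}e^{\sum_i\ell_{ij}(\vartheta)}\,d\vartheta,$$
because the KT density is at least $1/2$.

*Step 1: a lower bound for columns.* Put $N_j=\sum_in_{ij}$, and let $\mathrm{kl}$ denote the Bernoulli divergence. We have
$$\sum_i\ell_{ij}(\vartheta)=(\operatorname{logit}\vartheta-\operatorname{logit}\theta_j)\sum_iS_{ij}-N_j\,\mathrm{kl}(\theta_j,\vartheta).$$
The first term is non-negative on one side of $\theta_j$, and $\mathrm{kl}(\theta_j,\vartheta)\le C(\vartheta-\theta_j)^2$ on the range of integration. Hence
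$$Y_j\ge c(1+N_j)^{-1/2},\tag{4}$$
which proves (3).

*Step 2: a likely event.* Put $\lambda(n)=z\ln(n+3)$. Since $\lambda(n)\ge2$, constants can be absorbed into powers of $\lambda$.

The cell of each bit is determined before the bit is drawn. Apply Azuma's inequality to the first $2^{l+1}$ bits of a cell. It shows that $S_{ij}^2/n_{ij}$ exceeds $x+2\ln(l+1)$ at some time with $2^l\le n_{ij}<2^{l+1}$ with probability at most $2e^{-x}(l+1)^{-2}$. Take $x=C\ln z$, and sum over $l$ and over cells. With probability at least $1-z^{-2}/2$, every non-empty cell satisfies $\exp(S_{ij}^2/n_{ij})\le\lambda(n_{ij})^C$ at all times.

For a fixed set $I$ of rows, $\prod_{i\notin I}Z_i$ is a mixture of likelihood ratios, and hence a non-negative martingale started at 1. There are at most $(z+1)^{d+1}$ sets with $|I|\le d+1$. By Ville's inequality, with probability at least $1-z^{-2}/2$,
$$\prod_{i\notin I}Z_i\le z^C\quad\text{at all times and for all }|I|\le d+1.\tag{5}$$
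From now on we assume both events and fix a time.

*Step 3: an upper bound for rows.* A cell with empirical frequency $\hat\theta$ has $\ell_{ij}(\vartheta)=n_{ij}[\mathrm{kl}(\hat\theta,\theta_j)-\mathrm{kl}(\hat\theta,\vartheta)]$. We have $\mathrm{kl}(\hat\theta,\theta_j)\le C(\hat\theta-\theta_j)^2$. Pinsker's inequality gives $\mathrm{kl}(\hat\theta,\vartheta)\ge(\vartheta-\theta_j)^2-2(\hat\theta-\theta_j)^2$. Therefore
$$e^{\ell_{ij}(\vartheta)}\le\lambda(n_{ij})^Ce^{-n_{ij}(\vartheta-\theta_j)^2}.\tag{6}$$

Order all cells by decreasing count, breaking ties arbitrarily. Let $n_i\ge n_i'$ be the first two counts in row $i$, with $n_i'=0$ if $d=1$. Suppose the first cell of the row is in column $j$. Since $(\vartheta-\theta_j)^2+(\vartheta-\theta_{j'})^2\ge2\gamma^2$ for $j'\ne j$, inequality (6) gives
$$e^{\sum_{j'}\ell_{ij'}(\vartheta)}\le\lambda(n_i)^C\exp\big(-\tfrac12n_i(\vartheta-\theta_j)^2-cn_i'\big).\tag{7}$$
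The density bound on $p_i$ also gives
$$\int e^{-n(\vartheta-\theta_j)^2/4}\,p_i(d\vartheta)\le C(1+n)^{-1/2}.\tag{8}$$

Call a cell *matched* if it comes first in both its row and its column. Call a row or column matched if it contains a matched cell. Let $\bar n$ be the largest count of an unmatched cell. In an unmatched row we have $n_i\le\bar n$, so (7) and (8) give
$$Z_i\le\lambda(\bar n)^C(1+n_i)^{-1/2}e^{-cn_i'}.\tag{9}$$

*Step 4: cancellation at matched cells.* We claim that a matched cell $(i,j)$ satisfies
$$Z_i\le\lambda(\bar n)^Ce^{-cn_i'}\,Y_j.\tag{10}$$
All other cells in its row and column have counts at most $\bar n$. Put $Q=z(1+\bar n)$ and $W=\{\vartheta:|\vartheta-\theta_j|\le\gamma/Q\}$.

The rest of column $j$ holds at most $Q$ bits. On $W$, each has likelihood ratio at least $1-1/(2Q)$, so $Y_j\ge\frac14\int_We^{\ell_{ij}}d\vartheta$. By (6), the rest of row $i$ contributes a factor of at most $\lambda(\bar n)^Ce^{-cn_i'}$ on $W$. Thus the part of $Z_i$ that comes from $W$ obeys (10).

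By (7) and (8), the remaining part is at most
$$\lambda(n_i)^Ce^{-n_i\gamma^2/(4Q^2)}\,(1+n_i)^{-1/2}\,e^{-cn_i'}.$$
The product of the first two factors is at most a constant power of $\lambda(\bar n)$. Indeed, if $n_i\le Q^4$ then $\ln(n_i+3)\le C\lambda(\bar n)$, and otherwise $n_i/Q^2\ge\sqrt{n_i}$. Since $N_j\le zn_i$, inequality (4) bounds the third factor by $Cz^{1/2}Y_j$. This proves (10).

*Step 5: combining the bounds.* Let $I$ consist of the rows that contain the first cell of some column, together with a row containing an unmatched cell of count $\bar n$. Then $|I|\le d+1$, and $I$ includes all matched rows.

If column $j$ is unmatched, its first cell lies in some row $i\in I$ and is not first in that row. Hence $N_j\le zn_i'$, and $1/Y_j\le Cz^{1/2}(1+n_i')^{1/2}$. Together with (9) and (10), this gives
$$\frac{\prod_{i\in I}Z_i}{\prod_jY_j}\le\lambda(\bar n)^C\prod_{i\in I}(1+n_i')^{d/2}e^{-cn_i'}\prod_{i\in I\text{ unmatched}}(1+n_i)^{-1/2}.$$
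The row containing the chosen cell of count $\bar n$ either is unmatched with $n_i=\bar n$, or has $n_i'\ge\bar n$. In both cases the right side is at most $\lambda(\bar n)^C(1+\bar n)^{-1/2}$, which is bounded by a constant power of $z$. Multiplying by (5) completes the proof. ∎

**Controlling the Whole Posterior.** Suppose that $\xi$ covers $\mu$. We assign a complexity $\chi(\nu)\ge1$ to each environment in the mixture.

In case (i), choose any $\chi$ with finite sublevel sets and finite prior mean. Such a function exists because the weights are summable. Put $U=\{\mu\}$, $\rho=\mu$ and $d=0$, so that (3) still holds.

In case (ii), take $U$ and $\rho$ as above, and put $\chi(s,\vartheta)=\max\{s,\ln(1/\underline\vartheta)\}^{16}$.

**Proposition 1.** For each $\delta\in(0,1)$ there is a $\kappa>0$ with the following property. Let $G$ be the set of histories $h$ that are possible in $\mu$ and satisfy
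$$w(U\mid h)\ge\kappa,\qquad\int\chi(\nu)\,w(d\nu\mid h)\le1/\kappa.$$
Then $P_\mu^\pi(h_t\in G\text{ for all }t)\ge1-\delta$ for every policy $\pi$.

*Proof.* Put $X(h)=\int\chi(\nu)\nu(h)\,w(d\nu)$. Since $w(U)\rho\le\xi\le X$, the inequality $X(h)\le K\rho(h)$ implies both conditions with $\kappa=w(U)/K$. It is therefore enough to find a $K$, independent of the policy, for which this inequality holds at all times with probability at least $1-\delta$.

In case (i), apply Ville's inequality to the supermartingale $X/\mu$.

In case (ii), we have $\chi(s,\vartheta)\le Cs^{16}\big(1+\sum_i[\vartheta_i(1-\vartheta_i)]^{-1/4}\big)$. Multiplying the KT density by $[\vartheta_i(1-\vartheta_i)]^{-1/4}$ gives a constant times the $\mathrm{Beta}(1/4,1/4)$ density. Hence
$$X\le C\sum_sw_ss^{16}\sum_i\zeta_{s,i},$$
where for each $s$ there are at most $s$ mixtures $\zeta_{s,i}$ of the kind in Lemma 2. Apply that lemma to each with $z=s^2/\delta$. The failure probabilities sum to at most $\delta^2\sum_{s\ge2}s^{-3}\le\delta$. We may take $K=C\sum_sw_ss^{17}(s^2/\delta)^A$, which is finite by Definition 4. ∎

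## 5 Expectimax Planning with Deadlines

**Planners.** We allow the agent to divide its life into blocks and to plan only as far as the end of the current block.

**Definition 6.** Let $0=T_0<T_1<\cdots$ be fixed deadlines, and put $m_i=T_i-T_{i-1}$. A policy $\pi$ is a *$\xi$-planner* with horizons $m_i$ and errors $\beta_i\ge0$ if
$$\sum_a\pi(a\mid h_t)\,V_\xi^{T_i-t}(h_ta)\ge V_\xi^{T_i-t}(h_t)-\beta_i$$
whenever $T_{i-1}\le t<T_i$ and $h_t$ is possible in $\xi$.

The policy $\pi_b^\xi$ has one block, with $m_1=b$ and $\beta_1=0$. Positive errors accommodate Monte-Carlo search, such as the sparse sampling of Kearns et al. (2002).

**A Benchmark Policy.** A planner does nearly as well under the posterior as any other policy. The next lemma supplies a policy for comparison. It is used only in the analysis.

**Lemma 3.** Suppose that $\xi$ covers $\mu$. There is a function $\psi(m)\ge1$ tending to infinity such that, for all $m$ and $h$, some policy $\tilde\pi$ satisfies
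$$V_\nu^m(h)-v_\nu^m(\tilde\pi,h)\le m/\psi(m)$$
for every $\nu$ with $\chi(\nu)\le\psi(m)$ in which $h$ is possible. In case (ii), we can take $\psi(m)=\ln^4m$ for large $m$.

*Proof.* Given a threshold $\psi$, let $B\ge1$ bound $B_\nu$ on $\{\chi\le\psi\}$, and put $L=\lceil10B\psi\rceil$. Choose a finite subset $\mathcal N$ of $\{\chi\le\psi\}$ in which every $\nu$ with $\chi(\nu)\le\psi$ has a representative $\nu'$. By this we mean that $\nu$ and $\nu'$ have the same possible histories, and that all their $L$-cycle values differ by at most 1.

We arrange that $L,|\mathcal N|\le m^{1/10}$ for large $m$. In case (i), take $\mathcal N=\{\chi\le\psi\}$ and let $\psi$ grow slowly enough. In case (ii), put $u=(\ln m)^{1/4}$ and $\psi=u^{16}$. The relevant environments have $s\le u$ and $\underline\vartheta\ge e^{-u}$, so $B=e^{u^2}$ will do. By (2), a grid of mesh $1/(kL^2)$ in each model supplies representatives. Thus $L=e^{O(u^2)}$ and $|\mathcal N|\le u(kL^2+2)^u=e^{O(u^3)}=m^{o(1)}$.

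Give each candidate $\nu'\in\mathcal N$ the target $p_{\nu'}=Lg_{\nu'}-B-1$. The policy $\tilde\pi$ tries the candidates in decreasing order of target. In each round of $L$ cycles it follows an optimal $L$-cycle policy for the current candidate, acting arbitrarily where this is undefined. It discards the candidate once the reward from its $n$ rounds falls below $np_{\nu'}-m^{3/4}$.

Let $\nu'$ represent the actual environment $\nu$. By (1), $p_{\nu'}\ge Lg_\nu-3B-2$, and each round played for $\nu'$ has conditional expected reward at least $p_{\nu'}$. By Azuma's inequality, $\nu'$ is discarded with probability at most $e^{-2\sqrt m/L}$. If it is not discarded, every candidate used has target at least $p_{\nu'}$, and each falls short of its cumulative target by at most $m^{3/4}+L$. Therefore
$$V_\nu^m(h)-v_\nu^m(\tilde\pi,h)\le\frac{(3B+2)m}{L}+B+L+|\mathcal N|(m^{3/4}+L)+me^{-2\sqrt m/L}.$$
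The first term is at most $m/(2\psi)$. The others total $O(m^{17/20})$, while $m/(2\psi)\ge5m^{9/10}$. This proves the lemma for large $m$. For the remaining $m$, take $\psi(m)=1$. ∎

**Value near the Truth.** Put $\phi(m)=\max_{n\le m}n/\psi(n)$. Then $\phi(m)=o(m)$, and $\phi(m)=O(m/\ln^4m)$ in case (ii).

Fix $\varepsilon,\delta\in(0,1)$. In case (ii), choose $\gamma$ so small that $g_\nu\ge g_\mu-\varepsilon$ on $U$. Let $B$ now denote a bound for $B_\nu$ on $U$, and take $\kappa$ and $G$ from Proposition 1. Define
$$E(m,\beta)=2B+2\phi(m)/\kappa^2+\beta m/\kappa.$$

**Lemma 4.** Let $\pi$ be a $\xi$-planner. If $h_t\in G$ and $T_{i-1}\le t<t+n\le T_i$, then
$$v_\rho^n(\pi,h_t)\ge n(g_\mu-\varepsilon)-E(m_i,\beta_i).$$

*Proof.* Write $h=h_t$ and $m=T_i-t$. Backward induction gives $v_\xi^m(\pi,h)\ge V_\xi^m(h)-\beta_im\ge v_\xi^m(\tilde\pi,h)-\beta_im$. By Markov's inequality, the posterior probability that $\chi>\psi(m)$ is at most $1/(\kappa\psi(m))$. The value of a policy under $\xi$ is the posterior mean of its values, so Lemma 3 gives
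$$\int\big[V_\nu^m(h)-v_\nu^m(\pi,h)\big]\,w(d\nu\mid h)\le2\phi(m_i)/\kappa+\beta_im_i.$$
The integrand is non-negative. Conditioning the posterior on $U$ therefore multiplies this bound by at most $1/\kappa$.

For $\nu\in U$, inequality (1) gives $v_\nu^m(\pi,h)\le v_\nu^n(\pi,h)+(m-n)g_\nu+B$ and $V_\nu^m(h)\ge mg_\nu-B$. Hence
$$v_\nu^n(\pi,h)\ge n(g_\mu-\varepsilon)-2B-\big[V_\nu^m(h)-v_\nu^m(\pi,h)\big].$$
Averaging over the posterior conditioned on $U$ turns the left side into $v_\rho^n(\pi,h)$. ∎

## 6 Putting the Pieces Together

**Convergence to the Optimal Average Reward.** Write $\bar r_t$ for the average of the first $t$ rewards.

**Theorem 1.** Suppose that $\xi$ covers $\mu$.

(a) The policies $\pi_b^\xi$ are self-optimising in $\mu$:
$$\frac1b\big(V_\mu^b-v_\mu^b(\pi_b^\xi)\big)\to0\quad\text{as }b\to\infty.$$

(b) For every $\varepsilon>0$ there are $m_*$ and $\beta_*>0$ such that every $\xi$-planner with constant horizon $m\ge m_*$ and errors at most $\beta_*$ satisfies
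$$P_\mu^\pi\Big(\liminf_{t\to\infty}\bar r_t\ge g_\mu-\varepsilon\Big)\ge1-\varepsilon.$$

(c) Every $\xi$-planner with $m_i\to\infty$, $m_i=o(T_i/\ln T_i)$ and $\beta_i\to0$ satisfies $\bar r_t\to g_\mu$ with $P_\mu^\pi$-probability one.

*Proof.* Fix $\varepsilon,\delta$ and the associated quantities from Section 5. Let $\mathcal G$ be the event that $h_t\in G$ for all $t$. It has probability at least $1-\delta$ in $\mu$.

Divide the first $T$ cycles into fixed segments of length at most $L$, each inside one block. Under $P_\rho^\pi$, Azuma's inequality shows that the total reward falls $\varepsilon T$ below the sum of the conditional means of the segments with probability at most $e^{-2\varepsilon^2T/L}$. By (3), the same set of histories has $P_\mu^\pi$-probability at most
$$C(1+T)^{d/2}e^{-2\varepsilon^2T/L}.\tag{11}$$
On $\mathcal G$ and outside this set, Lemma 4 gives
$$\bar r_T\ge g_\mu-2\varepsilon-\frac1T\sum_{\text{segments}}E(m_i,\beta_i),\tag{12}$$
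where $i$ is the block containing the segment.

For (a), take $T=b$ and $L=\lceil\sqrt{b\phi(b)}\rceil$, using at most $b/L+1$ segments. The last term of (12) tends to zero. So does (11): in case (i) we have $d=0$ and $b/L\to\infty$, and in case (ii) we have $b/L\ge c\ln^2b$. Hence $\liminf_bv_\mu^b(\pi_b^\xi)/b\ge g_\mu-2\varepsilon-\delta$. Since $\varepsilon$ and $\delta$ are arbitrary, (1) gives the claim.

For (b) and (c), let the segments be the blocks, and take $T=T_i$ and $L=\max_{j\le i}m_j$. Then $L=o(T/\ln T)$, so the bounds (11) are summable over $i$. By the Borel–Cantelli lemma, almost surely on $\mathcal G$, inequality (12) holds at all large deadlines. Between consecutive deadlines, $\bar r_t$ changes by $o(1)$.

In (b), the last term of (12) is at most $\varepsilon$ when $m$ is large and the errors are at most $\kappa\varepsilon/2$. Taking $\delta=\varepsilon$ and then rescaling $\varepsilon$ proves the claim.

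In (c), that term tends to zero. As $\varepsilon$ and $\delta$ are arbitrary, $\liminf\bar r_t\ge g_\mu$ almost surely. Conversely, any $m$ consecutive cycles have conditional expected reward at most $mg_\mu+B_\mu$ in $\mu$. Azuma's inequality and the Borel–Cantelli lemma give $\limsup\bar r_t\le g_\mu+B_\mu/m$ almost surely, for every $m$. ∎

**Consequences.** By Lemma 1, part (a) in case (i) includes Theorem 3 of Veness et al. Case (ii) gives the following.

**Corollary 1.** All three conclusions of Theorem 1 hold

1. for $\xi=\Xi$, in every ergodic finite-state environment, and thus in every stationary, ergodic $n$-Markov environment for every $n$;
2. for $\xi=\Upsilon$, in every environment given by a FAC-CTW model of depth $D$ whose leaf parameters are distinct and lie in $(0,1)$.

The first statement has no exceptional parameters. It includes deterministic environments and environments with unreachable states, and the agent needs no bound on the order. Part (c) allows the horizon to grow as slowly as we please, so the size $O(|\mathcal A\times\mathcal X|^{m_i})$ of the full expectimax tree can also grow arbitrarily slowly.

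## 7 A Counterexample for FAC-CTW

We now show that the second part of Corollary 1 does not extend to all leaf parameters. In the example, a good action is hidden in a context that a suffix tree can isolate only by separating many other contexts. Those contexts behave identically and are observed at no cost. An optimal planner waits for this free evidence, which then argues against trying the hidden action.

**The Environments.** Let $\mathcal A=\{0,1\}$ and $D=k$. The whole percept encodes the reward $r(x)=\sum_i2^{-i}x[i]$. In this section, a *state* $s$ is the last $k-1$ bits of the previous percept, and $s[1]$ is its oldest bit. Every environment $\nu$ in the FAC-CTW class is a Markov decision process with positive percept laws $\nu(\cdot\mid e)$, indexed by *pairs* $e=(s,a)$. Distances between laws are in total variation, and constants may depend on $k$.

Let $f_\nu$ solve the average-reward optimality equation (Puterman, 1994, Chapter 8). The *gap* of a pair is
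$$\Delta_\nu(s,a)=g_\nu+f_\nu(s)-\mathbb E_\nu[r+f_\nu(s')\mid s,a]\ge0,$$
where $s'$ is the next state. Each state has an action with gap zero. For a run of $m$ cycles, let $n_e$ count the plays of $e$, and define the *cost* $R_\nu(\pi)=\sum_e\Delta_\nu(e)\,\mathbb E n_e$. Telescoping gives
$$|v_\nu^m(\pi,h)-mg_\nu+R_\nu(\pi)|\le\operatorname{span}f_\nu.\tag{13}$$

Let $u$ be the all-zero state, and let $u_l$ have a single 1 in position $l$, for $1\le l\le k-1$. In the *reference law* of a pair $e$, all bits are independent. The last $k-1$ are fair, and the first equals 1 with probability $p(e)$, where
$$p(s,1)=0.4\ \text{ for all }s,\qquad p(u,0)=0.6,\qquad p(s,0)=0.1+0.1\,s[1]\ \text{ for }s\ne u.$$
We distinguish three kinds of pair:

- the *safe* pairs, namely $(u,0)$ and $(s,1)$ for $s\ne u$;
- the *probe* pairs $(s,0)$ for $s\ne u$;
- the *hidden* pair $e_*=(u,1)$.

Put $\eta=10^{-4}$. Call $\nu$ *close* if each probe law is within $\eta$ of its reference law and each other law is within $2^{-k}\eta$ of its reference law. Let $\nu^{e,\vartheta}$ be obtained from $\nu$ by changing the probability of the first bit at $e$ to $\vartheta$, keeping the conditional laws of later bits.

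**Lemma 5.** Let $\nu$ be close. Its safe pairs have gap zero, and its other pairs have gap at least $1/20$. Suppose $e$ is not safe and $\vartheta\in[0.8,0.9]$. Then for large $m$, all $N\le\sqrt m$, and every policy and initial state,
$$R_{\nu^{e,\vartheta}}(\pi)\ge cm\big(10^{-N}P_\nu^\pi(n_e\le N)-e^{-cm}\big).$$

*Proof.* Under a reference law, each value of the first bit has probability at least $0.1$. Hence in $\nu$, given either value, the later bits are within $2\eta/0.1=20\eta$ of uniform. In both $\nu$ and $\nu^{e,\vartheta}$, every law is therefore within $20\eta$ of its reference, with $p(e)$ replaced by $\vartheta$ in the second environment.

The optimality equation gives $\operatorname{span}f\le1+40\eta\operatorname{span}f$, so $\operatorname{span}f\le2$. For each pair $e'$, the expectation of $r+f(s')$ is thus within $60\eta$ of $p(e')/2$ plus a common constant. The two values of $p$ at any state differ by at least $0.2$. The action with the larger value consequently has gap zero, and the other has gap at least $0.1-120\eta>1/20$.

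Now work in $\nu^{e,\vartheta}$. Let $s$ be the state of $e$, and let $n^+$ count the plays with positive gap. There are at most $n^++n_e$ visits to $s$. There are at least $m-n^+-n_e$ safe plays, each leading to $s$ with probability at least $2^{-k}$. By Azuma's inequality, except with probability $e^{-cm}$,
$$n^++n_e\ge2^{-k}(m-n^+-n_e)-2^{-k-1}m-1.$$
When $n_e\le N$, this forces $n^+\ge cm$. Finally, each history with $n_e\le N$ is at least $10^{-N}$ times as likely in $\nu^{e,\vartheta}$ as in $\nu$. ∎

**Theorem 2.** In this setting, for every sufficiently large $k$ and every deterministic choice of the policies $\pi_b^\Upsilon$, there is a stationary, ergodic 1-Markov environment $\mu$ in the FAC-CTW class, with all percept probabilities positive, such that
$$\limsup_{b\to\infty}\frac1b\big(V_\mu^b-v_\mu^b(\pi_b^\Upsilon)\big)>0.$$

*Proof.* We show that, with probability bounded away from zero, the agent plays $e_*$ only a bounded number of times. Throughout, $b$ is large and constants do not depend on $b$.

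*Step 1: a convenient starting history.* There is a $t_0$ such that every deterministic policy is consistent with a history $h^0$ of length $t_0$ with the following property: each state $s$ has an action $a_s$ for which $(s,a_s)$ has been followed by every percept at least four times. To see this, feed the policy independent uniform percepts. Every state is visited many times, and one of its actions receives at least half of those visits. The property thus holds with probability tending to one as $t_0\to\infty$, uniformly over policies.

Choose such an $h^0$ for $\pi_b^\Upsilon$. There are finitely many choices, so constants can be taken uniform over them. Put $w^0=w(\cdot\mid h^0)$ and $m=b-t_0$, and let $\pi$ be the continuation of $\pi_b^\Upsilon$. Define
$$H_\nu=\max_{s,x}1/\nu(x\mid s,a_s).$$
Under $w^0$ and given the model, the leaf parameters are independent Beta variables. Each $\nu(x\mid s,a_s)$ is a product of $k$ independent Beta variables whose shape parameters exceed 4. Hence $\int H_\nu^4\,dw^0\le C$.

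Playing the actions $a_s$ produces any prescribed percept in expected time at most $H_\nu$. It follows that $\operatorname{span}f_\nu\le H_\nu$, and that all gaps are at most $2H_\nu$. By (13) and the optimality of $\pi$, every policy $\pi'$ satisfies
$$\int R_\nu(\pi)\,dw^0\le\int R_\nu(\pi')\,dw^0+C.\tag{14}$$

In a Markov decision process with $S$ states, $A$ actions and diameter at most $H$, the regret of UCRL2 against $mg$ is at most $34HS\sqrt{Am\ln(m/\delta)}$ with probability at least $1-\delta$ (Jaksch et al., 2010, Theorem 2). Apply this with $\delta=1/m$, taking the whole previous percept as the state and crediting rewards one cycle late. Then (14) yields
$$\int R_\nu(\pi)\,dw^0\le Cm^{2/3}.\tag{15}$$

*Step 2: the probe pairs are explored.* Call a model *isolating* if one of its trees sends $(u,1,y)$ and $(u_1,1,y)$ to different leaves for some prefix $y$. These contexts differ only in their oldest bit, so every proper ancestor of them is an internal node. The $k-1$ contexts $(u_l,1,y)$ therefore lie in distinct leaves. In a model that is not isolating, $e_*$ and the safe pair $(u_1,1)$ have the same law.

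Let $Z$ be the set of close environments whose models are not isolating. Put $N=\lfloor(\ln m)/10\rfloor$, so that $10^N\le m^{1/4}$.

In a close environment, flipping the oldest state bit of a probe pair $e$ changes the probability of the first percept bit. Thus $e$ has its own leaf in the first tree of every model that meets $Z$. Redrawing this leaf's parameter from its posterior preserves $w^0$, and gives a value in $[0.8,0.9]$ with probability at least $c$. So
$$\int R_\nu(\pi)\,dw^0\ge c\int_Z\inf_{\vartheta\in[0.8,0.9]}R_{\nu^{e,\vartheta}}(\pi)\,dw^0.$$
By Lemma 5 and (15), every probe pair satisfies
$$\int_ZP_\nu^\pi(n_e\le N)\,dw^0\le Cm^{-1/12}.\tag{16}$$

*Step 3: a rival policy.* Attach to each pair $e$ an independent list of i.i.d. percepts with law $\nu(\cdot\mid e)$. Answering each play by the next entry of its list realises the run of $\pi$. Let $n_e$ refer to this run. The rival $\pi'$ will uncover the entries in a different order.

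To *fetch* $(s,a)$ is to play $a$ in $s$, after making a *trip* to $s$ if necessary. The $i$th trip uses safe actions for up to $i$ cycles, and then the actions chosen in Step 1, stopping when it reaches its target. Percepts seen on trips are ignored. The conditional expected length of the $i$th trip is at most $i+H_\nu$.

Put $J=\lfloor m^{\eta^2/40}\rfloor$. The policy $\pi'$ first runs a test of at most $J$ rounds. In round $j$ it fetches each safe pair and, if $j\le N$, each probe pair. The probe percepts are stored as the first entries of their lists. The safe percepts are used only for the test. After each round $j\ge j_0$, where $j_0$ is a constant fixed in Step 5, the test stops and fails unless:

- each empirical probe law is within $\eta/2$ of its reference;
- each empirical safe law is within $2^{-k}\eta/2$ of its reference; and
- the empirical laws of the pairs $(u_l,1)$ are within $j^{-1/4}$ of one another.

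Let $F_j$ be the event that the test survives round $j$, and let $\tau\le J$ be the number of rounds played.

Next, $\pi'$ simulates $\pi$ for $m$ cycles. It answers each play with the next stored entry if one remains, and with a fetch otherwise. There is one exception: on $F_J$, the first $J$ plays of $e_*$ are answered by fetching $(u_1,1)$.

If the model is not isolating, the substituted percepts have the correct law, and we may take them to be the entries of the list of $e_*$. In that case, and in any model when the test fails, the simulation is exactly the run of $\pi$ on the lists. The procedure takes at least $m$ real cycles, and $\pi'$ consists of its first $m$. Since gaps are non-negative, the cost of the whole procedure bounds that of $\pi'$.

*Step 4: the cost outside $Z$.* During the simulation, a trip is needed only at the start, after reading a stored entry, or for a substitution. There are therefore at most $C\tau$ trips, test fetches and substitutions in total. Their expected cost is at most $CH_\nu^2\,\mathbb E_\nu\tau^2$, where
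$$\mathbb E_\nu\tau^2\le C+\sum_{j=j_0}^J3j\,P_\nu(F_j).\tag{17}$$

Suppose first that the model is not isolating and $\nu$ is not close. Some safe or probe law then violates its tolerance. Hoeffding's inequality gives
$$P_\nu(F_j)\le e^{-cj}+e^{-\eta^2N/2}\le e^{-cj}+CJ^{-2}.$$
By (17), $R_\nu(\pi')\le R_\nu(\pi)+CH_\nu^2$.

For an isolating model, we bound the cost on $F_J$ by $2H_\nu m$, which gives
$$R_\nu(\pi')\le R_\nu(\pi)+CH_\nu^2\,\mathbb E_\nu\tau^2+2H_\nu m\,P_\nu(F_J).\tag{18}$$
We have $P_\nu(F_j)\le Ce^{-c\sqrt j}$ unless the true laws of the pairs $(u_l,1)$ are within $2^{-k}\eta$ of their reference and within $3j^{-1/4}$ of one another. In that case they give each percept probability at least $2^{-k-1}$. The $k-1$ independent leaf parameters identified in Step 2 then lie in a fixed compact subinterval of $(0,1)$, and within $Cj^{-1/4}$ of one another. This has $w^0$-probability at most $Cj^{-(k-2)/4}$. By the Cauchy–Schwarz inequality,
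$$\int_{\text{isolating}}H_\nu^2\,P_\nu(F_j)\,dw^0\le Cj^{-(k-2)/8}.$$
Take $k\ge2+320/\eta^2$. Then $\sum_jj^{1-(k-2)/8}$ converges and $mJ^{-(k-2)/8}\le C$, so the last two terms of (18) have bounded integrals. Combining the two cases,
$$\int_{Z^c}\big[R_\nu(\pi')-R_\nu(\pi)\big]\,dw^0\le C.\tag{19}$$

*Step 5: the saving inside $Z$.* For $\nu\in Z$, safe plays cost nothing. The $i$th trip goes beyond its safe phase with conditional probability at most $(1-2^{-k})^i$, so all trips together have expected cost at most $CH_\nu^2$. A probe pair is fetched at most $\max(n_e,N)$ times. Each substitution saves at least $1/20$. Hence
$$R_\nu(\pi')-R_\nu(\pi)\le CH_\nu^2+2H_\nu N\sum_{e\text{ probe}}P_\nu^\pi(n_e\le N)-\frac1{20}\mathbb E_\nu\big[\min(n_{e_*},J)\mathbf 1_{F_J}\big].$$
By (16) and the Cauchy–Schwarz inequality, the first two terms have bounded integrals over $Z$. With (14) and (19), this gives
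$$\int_Z\mathbb E_\nu\big[\min(n_{e_*},J)\mathbf 1_{F_J}\big]\,dw^0\le C.\tag{20}$$

Consider the model whose first tree is complete below action 0 and has a single leaf for action 1, and whose other trees are single leaves. It is not isolating, and it contains the reference environment. Let $Z_0\subset Z$ consist of its environments with all laws within $2^{-k}\eta/4$ of the reference. Then $w^0(Z_0)\ge c$.

On $Z_0$, the pairs $(u_l,1)$ have identical laws. The test therefore fails with probability at most $\sum_{j\ge j_0}Ce^{-c\sqrt j}$, and we fix $j_0$ to make this at most $1/2$. By (20) and Markov's inequality, there is a constant $K$ such that
$$\int_{Z_0}P_\nu^\pi(n_{e_*}\le K)\,dw^0\ge c.$$

*Step 6: choosing $\mu$.* Let $\mathcal E_b$ be the event that $e_*$ is played at most $K+t_0$ times in the first $b$ cycles. Multiplying the last bound by $\Upsilon(h^0)\ge c$ gives $\int_{Z_0}P_\nu^{\pi_b^\Upsilon}(\mathcal E_b)\,w(d\nu)\ge c$ for all large $b$. By the reverse Fatou lemma, some $\nu\in Z_0$ has $\limsup_bP_\nu^{\pi_b^\Upsilon}(\mathcal E_b)>0$.

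Put $\mu=\nu^{e_*,0.9}$. It is represented by complete trees. Its percept probabilities are positive, so it is ergodic. Lemma 5, with horizon $b$ and $N=K+t_0$, gives $R_\mu(\pi_b^\Upsilon)\ge cb$ for infinitely many $b$. Some policy has cost zero, so (13) completes the proof. ∎

The environment $\mu$ is regular for $\Xi$, which can give the contexts $(u_l,1)$ a common label while keeping $e_*$ separate. The agent based on $\Xi$ is therefore self-optimising in it.

## 8 Discussion

**Related Work.** Hutter (2002) proved self-optimising theorems for countable mixtures, both for fixed lifespans and for discounting with unbounded effective horizon. The comparison under the posterior in Lemma 4 is his. Case (i) of Theorem 1(b,c) is an undiscounted relative of his result for discounting.

The closest work on continuous priors is that of Fudenberg and He (2026), which builds on Fudenberg and Levine (1993). They prove uniformly vanishing regret for patient Bayesian agents in a generalised bandit problem. Their argument also bounds posterior regret, keeps posterior mass near the truth, and transfers the bound to the true parameter. Their problem has fixed finite dimension and no state carried between periods. Their prior must be comparable to a finite mixture of products of Dirichlet distributions, which excludes averaging over models of different dimensions, as in $\Upsilon$ and $\Xi$. They also construct full-support priors under which free observations discourage experimentation. Theorem 2 shows that this effect occurs under the unmodified FAC-CTW prior.

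Papageorgiou and Kontoyiannis (2022) study posterior consistency for context trees of bounded depth under passive observation. Csiszár and Shields (2000) show that Bayesian order estimation can be inconsistent when the order is unbounded. Lemma 2 addresses a different requirement, since a policy may visit contexts at arbitrarily unequal rates. Mixtures that share parameters among general sets of contexts go back to Willems et al. (1996).

Agents with explicit exploration are known to learn in broad classes (Ryabko and Hutter, 2008; Farias et al., 2010; Maillard et al., 2011; Leike et al., 2016). The policy in Lemma 3 follows the first and third of these works in testing candidates against the rewards they promise. The change of measure in Lemma 5 follows Lai and Robbins (1985).

**Limitations.** Theorem 1 gives no rate, and its convergence is not claimed to be uniform in $\mu$. Its planners work towards deadlines, and it does not cover a horizon that slides forward at every cycle. The mixture $\Xi$ is infinite, and we give no update for it as efficient as that of CTW.

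Theorem 2 is proved for $D=k$ and a very large $k$, which we have not tried to reduce. It concerns Bayes-optimal planning without the heuristic exploration used in the experiments of Veness et al.

## 9 Conclusion

The self-optimising theorem extends from countable classes to countable unions of continuous models, and from lifetime planning to approximate planning over short horizons. It holds at every environment whose equal and deterministic parameters are represented as such by some model in the mixture. FAC-CTW meets this condition for almost every environment in its class, and can fail to be self-optimising otherwise. A larger mixture meets it for all ergodic finite-state environments.

## References

Csiszár, I. and Shields, P. C. (2000). The consistency of the BIC Markov order estimator. *Annals of Statistics*, 28, 1601–1619.

Farias, V., Moallemi, C., Van Roy, B. and Weissman, T. (2010). Universal reinforcement learning. *IEEE Transactions on Information Theory*, 56, 2441–2454.

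Fudenberg, D. and He, K. (2026). Patient learning in endogenous environments. arXiv:2611.37896.

Fudenberg, D. and Levine, D. K. (1993). Steady state learning and Nash equilibrium. *Econometrica*, 61, 547–573.

Hutter, M. (2002). Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. *COLT*. arXiv:cs/0204040.

Jaksch, T., Ortner, R. and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11, 1563–1600.

Kearns, M., Mansour, Y. and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 193–208.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 4–22.

Leike, J., Lattimore, T., Orseau, L. and Hutter, M. (2016). Thompson sampling is asymptotically optimal in general environments. *UAI*. arXiv:1602.07905.

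Maillard, O.-A., Munos, R. and Ryabko, D. (2011). Selecting the state-representation in reinforcement learning. *NIPS*.

Papageorgiou, I. and Kontoyiannis, I. (2022). Posterior representations for Bayesian context trees: sampling, estimation and convergence. arXiv:2202.02239.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Ryabko, D. and Hutter, M. (2008). On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 405, 274–284.

Veness, J., Ng, K. S., Hutter, M., Uther, W. and Silver, D. (2011). A Monte-Carlo AIXI approximation. *Journal of Artificial Intelligence Research*, 40, 95–142. arXiv:0909.0801.

Willems, F., Shtarkov, Y. and Tjalkens, T. (1996). Context weighting for general finite-context sources. *IEEE Transactions on Information Theory*, 42, 1514–1520.
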